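# UNIVERSAL LIMIT EXPERIMENTS FOR THE EXCEEDANCES IN TAME PARAMETRIC FAMILIES

Claude

*Autonomous unpublished manuscript*

From $n$ iid real observations in a $d$-parameter family we retain those above a high threshold. We determine the local limit experiments of the resulting truncated empirical process under two assumptions on the family. The density is *tame*, that is, definable in an o-minimal structure, and it satisfies the von Mises condition with extreme value index greater than $-1/2$. The endpoint may depend on the parameter.

Outside a parameter set of dimension less than $d$, the family has $d$ exponents, which are the growth orders of its scores. Along subsequences, the limit experiment of all contiguous alternatives tending to the true parameter is a Gaussian shift on a linear space or on a half-space. Its scores are exponential polynomials determined by the exponents alone. The likelihood ratio is controlled uniformly on a fixed neighborhood. The expected number of exceedances may tend to infinity at any rate $o(n)$, except that we require $O(n^{1-\varepsilon})$ if an exponent equals $-\infty$.

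We deduce when the number of exceedances is central for all of these alternatives. In the normal location and scale family this happens iff its expectation is $O(\log n)$. Away from critical thresholds we also obtain a Wilks theorem whose degrees of freedom depend on the threshold, and a universal efficiency bound for tail probabilities, attained by the local ML-estimator.

*AMS subject classifications.* Primary 62B15, 62G32; secondary 62F12, 03C64.

*Key words and phrases.* Truncated empirical process, peaks over threshold, local asymptotic normality, central sequence, o-minimal structure, efficiency.

## 0. Introduction.

Let $X_1,\dots,X_n$ be iid with distribution $P_\vartheta$ on $\mathbb R$, where $\vartheta$ lies in an open set $\Theta\subset\mathbb R^d$. Write $f_\vartheta$ for the density, $\bar F_\vartheta$ for the survival function and $\omega(\vartheta)\le\infty$ for the right endpoint, with $f_\vartheta=0$ on $[\omega(\vartheta),\infty)$. We observe the truncated empirical process

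$$N_n=\sum_{i\le n}\varepsilon_{X_i}(\cdot\cap D_n)=\sum_{i\le\tau(n)}\varepsilon_{Y_i},\qquad D_n=[t_n,\infty).$$

Fix $\vartheta_0$, indicated by the index $0$, and suppose that

$$p_n:=P_0(D_n)\to0,\qquad k_n:=np_n\to\infty. \tag{1}$$

The log-likelihood ratio of $N_n$ is

$$L_n(\vartheta)=\sum_{i\le\tau(n)}\log\frac{f_\vartheta}{f_0}(Y_i)+(n-\tau(n))\log\frac{1-P_\vartheta(D_n)}{1-p_n}.$$

Falk (1995a) found that in generalized Pareto models $L_n$ is locally asymptotically normal (LAN) with the count $\tau(n)$ as central sequence. Falk (1998) explained this in arbitrary sample spaces. He rescales each coordinate of $\vartheta-\vartheta_0$ separately and assumes, among other conditions, that the squared coefficient of variation of each score on $D_n$ has a limit $c_i$. The count is then central iff all $c_i$ vanish.

In that case his expansion depends on the $d$ local parameters only through their sum. Larger alternatives, whose leading effects cancel, may still be contiguous, and the expansion does not see them. So the underlying question remains: *which experiment do the exceedances of a parametric family converge to, and which statistics carry its information?* For a single distribution, Balkema and de Haan (1974) and Pickands (1975) showed that the limit is universal and described by one number. We prove a corresponding statement for experiments.

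Under the assumptions given in the abstract, Theorem 1.1 attaches exponents $\rho_1\ge\dots\ge\rho_d$ to a generic $\vartheta_0$. On the exponential scale, the limiting scores solve

$$\Big(\frac d{ds}-\rho_1\Big)\cdots\Big(\frac d{ds}-\rho_v\Big)h=0,$$

where $v\le d$ depends on the threshold. They fill either the whole solution space or a half-space in it. No curved limit experiment occurs. This is not a consequence of a Taylor expansion in $\vartheta$: some parameters may not be consistently estimable, and the information matrix may change by powers of $n$ within every neighborhood of $\vartheta_0$.

The closest earlier work is the following.

- Falk's line of research was continued by Falk and Liese (1998), Marohn (1999), Falk and Marohn (2000) and Aulbach and Falk (2012).
- For a shape and a scale parameter of Pareto type, Höpfner and Jacod (1994) and Marohn (1995) removed the degeneracy by a reparametrization. Falk (1995b) treats an added location parameter. Nondiagonal rate matrices serve the same purpose in other models [Brouste and Fukasawa (2018)].
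- For the generalized Pareto likelihood itself, including its misspecification, see Smith (1987), Drees, Ferreira and de Haan (2004), and the local and global bounds of Dombry, Padoan and Rizzelli (2023). Drees (2001) treats nonparametric neighborhoods.
- Exponential polynomials are familiar as the limit functions of higher order regular variation [de Haan and Stadtmüller (1996), Omey and Segers (2010)].

To our knowledge, the limit experiment of all contiguous alternatives has not been determined before for a general class of multiparameter families.

The proof uses Pólya's (1922) factorization of differential operators and the calculus of Hardy fields [Rosenlicht (1983)]. Tame geometry was applied to likelihood ratios in fixed models by Drton (2009). The picture of a model whose successive cross-sections become ever thinner is due to Transtrum, Machta and Sethna (2010). Our main step is a comparison of two scales. Put $y=\log(1/p_n)$. The model is nearly linear over parameter distances $o(1/y)$, while each direction is weaker than the preceding one by a factor $o(1/y)$. Hence at most one visible direction can be nonlinear, and it turns out to trace an interval.

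Section 1 contains the theorem and its proof, Section 2 examples and counterexamples, and Section 3 the application to estimation.

## 1. Main result.

We make two assumptions on the family.

**(T)** The function $(\vartheta,x)\mapsto f_\vartheta(x)$ on $\Theta\times\mathbb R$ is definable in an o-minimal expansion of the real exponential field.

**(V)** For each $\vartheta$, the limit $\gamma(\vartheta):=\lim_{x\uparrow\omega(\vartheta)}(\bar F_\vartheta/f_\vartheta)'(x)$ exists and lies in $(-1/2,\infty)$.

Condition (T) holds if $f$ is built by finitely many case distinctions from algebraic operations, $\exp$, $\log$ and analytic functions restricted to compact boxes [van den Dries and Miller (1994)]. An analytic normalizing constant is thus admissible once $\Theta$ is reduced to a relatively compact box. Condition (V) is the von Mises condition. Tame densities asymptotic to $c(\omega-x)^{b-1}$ at a known endpoint satisfy it for every $b>0$ after the transformation $x\mapsto-\log(\omega-x)$.

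Put $\gamma=\gamma(\vartheta_0)$, and let $g=\nabla_\vartheta\log f_\vartheta$ at $\vartheta_0$. For $a\in\mathbb R^d$ let

$$\chi(a)=\lim_{x\uparrow\omega(\vartheta_0)}\frac{\log|\langle a,g(x)\rangle|}{-\log\bar F_0(x)}.$$

The sets $\{\chi\le\rho\}$ are linear spaces. The *exponents* $\rho_1\ge\dots\ge\rho_d\ge-\infty$ are defined by

$$\dim\{\chi\le\rho\}=\#\{j:\rho_j\le\rho\}.$$

Let $m$ be the number of finite exponents. We shall see that $\rho_1<1/2$. Put

$$E_1(s)=e^{\rho_1s},\qquad E_j(s)=\int_0^se^{\rho_j(s-z)}E_{j-1}(z)\,dz,\quad 2\le j\le m.$$

Let $h_1,\dots,h_m$ be their Gram–Schmidt orthonormalization in $L^2((0,\infty),e^{-s}ds)$. These are Müntz–Legendre functions of $e^{-s}$. If all exponents vanish they are, up to sign, the Laguerre polynomials.

Let $I_{n1}\ge\dots\ge I_{nd}$ be the eigenvalues of $n\int_{D_n}gg^\top dP_0$. We assume that

$$\frac{\log k_n}{\log n}\to\alpha\in[0,1],\qquad \frac{I_{nj}}{\log^2p_n}\ \text{ converges in }[0,\infty]\text{ for each }j, \tag{2}$$

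$$\alpha<1\quad\text{if } m<d. \tag{3}$$

Condition (2) can always be achieved by passing to a subsequence. Put

$$r=\#\{j: I_{nj}/\log^2p_n\to\infty\},\qquad \bar r=\min(r+1,m),\qquad \rho_*=-\frac{\alpha}{2(1-\alpha)}\in[-\infty,0].$$

Under $P_0$ the variables $S_i=\log(p_n/\bar F_0(Y_i))$ are standard exponential. Define

$$Z_{nj}=k_n^{-1/2}\Big(\sum_{i\le\tau(n)}h_j(S_i)-k_n\int_0^\infty h_j(s)e^{-s}ds\Big),\qquad Z_n=(Z_{nj})_{j\le\bar r}.$$

**THEOREM 1.1.** *Assume (T) and (V). There is an open definable set $\Theta_0\subset\Theta$ with $\dim(\Theta\setminus\Theta_0)<d$ such that the following holds for each $\vartheta_0\in\Theta_0$.*

*The exponents exist and $\rho_1\le\max(0,-\gamma)$. If $\omega$ is constant near $\vartheta_0$, then $\rho_1\le0$. For thresholds satisfying (1)–(3) we have $r\le m$, and there are a ball $U$ around $\vartheta_0$ and maps $\xi_n:U\to\mathbb R^{\bar r}$ with the following properties.*

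(i) *Under $P_0$, $Z_n\to_{\mathscr D}N(0,I)$ and, for every $M$,*

$$\sup_{\vartheta\in U:\,|\xi_n(\vartheta)|\le M}\Big|L_n(\vartheta)-\langle\xi_n(\vartheta),Z_n\rangle+\tfrac12|\xi_n(\vartheta)|^2\Big|=o_{P_0}(1).$$

(ii) *For some $c>0$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}P_0\Big\{\sup_{\vartheta\in U:\,|\xi_n(\vartheta)|\ge M}L_n(\vartheta)>-cM^2\Big\}=0.$$

(iii) *Every subsequence has a further subsequence along which the following is true. Let $\Xi$ be the set of finite cluster points of the sequences $\xi_n(\vartheta_n)$ with $\vartheta_n\to\vartheta_0$. Each point of $\Xi$ is the limit of such a sequence. If $r=m$, then $\Xi=\mathbb R^r$. If $r<m$, then $\Xi=\mathbb R^r\times J$, where $J$ is $\{0\}$, a closed half-line containing $0$, or $\mathbb R$.*

(iv) *If no exponent equals $\rho_*$, then $r=\#\{j:\rho_j>\rho_*\}$. If in addition $r<m$, the last coordinate of $\xi_n$ tends to $0$ uniformly on $U$.*

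By (iv), a direction with $-\infty<\rho_j<0$ becomes visible when $\alpha$ passes $2|\rho_j|/(1+2|\rho_j|)$. This is the exponent known from tail index estimation [Hall and Welsh (1984)].

Call $\tau(n)$ *central* for $(\vartheta_n)$ if $L_n(\vartheta_n)=a_n(\tau(n)-k_n)/k_n^{1/2}-a_n^2/2+o_{P_0}(1)$ with bounded constants $a_n$.

**COROLLARY 1.2.** *In the setting of Theorem 1.1:*

(a) *Alternatives $\vartheta_n\in U$ are contiguous iff $\xi_n(\vartheta_n)$ is bounded.*

(b) *Along a subsequence as in (iii), $\tau(n)$ is central for all contiguous $\vartheta_n\to\vartheta_0$ iff either $\dim\Xi=0$, or $\dim\Xi=1$ and $\rho_1=0$.*

(c) *If $d=m=1$, the limit in Falk's (1998) condition (4) exists, and $c_1=\rho_1^2/(1-2\rho_1)$. If $d=1$, $\omega$ is constant and $g(x)$ does not tend to $0$ as $x\uparrow\omega$, then $\rho_1=0$.*

### Proof of Theorem 1.1.

We use the following properties of o-minimal structures [van den Dries (1998), Chapters 3, 4 and 7].

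- Suprema, limits and derivatives of definable functions are definable.
- A definable function of one variable has a limit in $[-\infty,\infty]$ at infinity.
- Given $N$ and finitely many definable sets and functions, there is a finite cell decomposition, compatible with the sets, on whose cells the functions are $C^N$. A cell that is not open has lower dimension.

"Generic" means outside a definable set of dimension less than $d$, which we may take to be closed. We discard finitely many such sets.

**Fact 1.** *Let $G(\vartheta,y)$ be definable, and defined for all large $y$ for each $\vartheta$ in an open definable set. Every generic point of this set has a compact neighborhood $U_1$ such that, for some $y_1$:*

(a) *$G$ is $C^N$ and has constant sign, possibly $0$, on $U_1\times[y_1,\infty)$.*

(b) *As $y\to\infty$, $G(\cdot,y)$ converges uniformly on $U_1$ to a continuous function, to $+\infty$ or to $-\infty$.*

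(c) *If the limit is finite, $\nabla_\vartheta G$ is bounded on $U_1\times[y_1,\infty)$.*

*Proof.* Take a decomposition adapted to $G$ and its sign. Over an open cell of $\mathbb R^d$, the top cell is the whole cylinder or the region above a continuous function. This gives (a).

The pointwise limit is definable. Near a generic point it is therefore continuous or identically $\pm\infty$. Let $Y(\vartheta,z)$ be the infimum of those $y\ge0$ beyond which $G(\vartheta,\cdot)$ is within $1/z$ of its limit, or, for an infinite limit, exceeds $z$ in modulus. By (a) applied to $Y$, the function $Y(\cdot,z)$ is bounded on $U_1$ for each large $z$. This gives (b).

Now apply (b) to $\partial G/\partial\vartheta_i$. An infinite uniform limit would contradict the mean value theorem, because $G$ is bounded. This gives (c). □

From now on a prime denotes differentiation in $y$ or $s$, and $\partial_i=\partial/\partial\vartheta_i$. For a definable function of $y$ put $\operatorname{ord}G=\lim y^{-1}\log|G|$. By l'Hôpital's rule, $\operatorname{ord}G=\lim G'/G$ if $G$ is eventually nonzero. Applying the rule once more to $G'/G$ gives

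$$\operatorname{ord}G'=\operatorname{ord}G\qquad\text{if }G\to0. \tag{4}$$

Condition (V) says that $-\bar F_\vartheta\,(df_\vartheta/dx)/f_\vartheta^2\to1+\gamma(\vartheta)$. Hence $f_\vartheta$ eventually decreases to $0$, and $\log f_\vartheta\sim(1+\gamma(\vartheta))\log\bar F_\vartheta$. For $\beta>0$ put

$$Q(\vartheta,y)=\sup\{x:f_\vartheta(x)\ge e^{-\beta y}\}.$$

This function is definable. For large $y$ we have $f_\vartheta(Q)=e^{-\beta y}$ and $\bar F_\vartheta(Q)\sim(1+\gamma(\vartheta))e^{-\beta y}Q'/\beta$. It follows that

$$Q''/Q'\to\operatorname{ord}Q'=\tilde\gamma(\vartheta):=\frac{\beta\gamma(\vartheta)}{1+\gamma(\vartheta)}.$$

Changing $\beta$ only rescales $y$ and does not affect the exceptional sets below. We may therefore take $\beta=1+\gamma$. Then, for generic $\vartheta_0$,

$$\tilde\gamma(\vartheta_0)=\gamma,\qquad-\log\bar F_0(Q(\vartheta_0,y))\sim y,\qquad g(Q(\vartheta_0,y))=\beta\,\frac{\nabla_\vartheta Q}{Q'}(\vartheta_0,y). \tag{5}$$

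Define monic differential operators $T_j$ of order $j$ in $y$, with coefficients depending on $\vartheta$, by

$$T_0G=G,\qquad\Delta_j=T_{j-1}\partial_jQ,\qquad T_jG=\Delta_j\,(T_{j-1}G/\Delta_j)'.$$

Put $R_{ji}=T_{j-1}\partial_iQ/\Delta_j$. Then $R_{ji}=0$ for $i<j$, and $R_{jj}=1$. Consider the linear forms

$$\ell_j(a)=\sum_iR_{ji}a_i\quad(j\le m),\qquad \ell_j(a)=a_j\quad(j>m).$$

Let $V_1,\dots,V_d$ be the dual basis of $\mathbb R^d$. It depends on $(\vartheta,y)$, and its matrix is unit upper triangular.

**Fact 2.** *For generic $\vartheta_0$ the exponents exist and obey the bounds in the theorem. After a permutation of the coordinates, the following holds on $U_1\times[y_1,\infty)$, for some closed ball $U_1$ around $\vartheta_0$ and some $y_1$. All limits are uniform on $U_1$.*

(a) *$Q'>0$, $f_\vartheta(Q)=e^{-\beta y}$ and $Q''/Q'\to\tilde\gamma$, which is continuous.*

(b) *For $j\le m$, $\Delta_j\neq0$. Both $\Delta_j'/\Delta_j$ and $y^{-1}\log|\Delta_j|$ tend to a continuous function $\lambda_j$ with $\lambda_j(\vartheta_0)=\gamma+\rho_j$. Moreover $|\nabla_\vartheta\log|\Delta_j||\le Cy$.*

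(c) *The $R_{ji}$, the $V_j$ and their first derivatives in $\vartheta$ are bounded.*

(d) *$y\Delta_{j+1}/\Delta_j\to0$ for $j<m$.*

(e) *$|T_m\partial_iQ|+|(T_m\partial_iQ)'|=O(e^{-Ky})$ for all $i$ and $K$.*

(f) *$\langle V_j,\nabla_\vartheta|\Delta_j|\rangle$ has constant sign, possibly $0$, for $j\le m$.*

*Proof.* Suppose that $T_{j-1}$ has been constructed on an open definable set. Divide this set according to which of the functions $|T_{j-1}\partial_iQ|$, $i\ge j$, is eventually largest, and call that coordinate $j$. Divide again according to whether $\lambda_j:=\operatorname{ord}\Delta_j$ equals $-\infty$, and keep the interiors of the pieces. Stop if $\lambda_j=-\infty$, and otherwise continue until the coordinates are exhausted. Let $m'$ be the number of steps completed.

For $j\le m'$ we have $|R_{ji}|\le1$ eventually. Hence the limit of $yR_{ji}'$, which exists, is $0$. Since $\Delta_{j+1}/\Delta_j=R_{j,j+1}'$, we get (d) pointwise, and $\lambda_{j+1}\le\lambda_j$.

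Suppose that $\lambda_1>\max(\tilde\gamma,0)$ at a generic point, and choose $b$ strictly between these numbers. By Fact 1, uniformly on a small ball, $|\partial_1Q|\ge e^{by}$ for large $y$, whereas $Q=o(e^{by})$. This contradicts the mean value theorem. Thus $\lambda_1\le\max(\tilde\gamma,0)$. If $\tilde\gamma<0$ and $\omega$ is locally constant, the same argument applied to $\omega-Q$ gives $\lambda_1\le\tilde\gamma$.

To identify the exponents, fix $\vartheta_0$ and $j\le m'$, and put $G_a=\sum_{i\ge j}a_iT_{j-1}\partial_iQ$. The limit of $G_a/\Delta_j$ is a linear form in $a$, whose kernel is parametrized by $a_{j+1},\dots,a_d$. Off the kernel, $\operatorname{ord}G_a=\lambda_j$. On the kernel, (4) gives

$$\operatorname{ord}G_a=\operatorname{ord}\sum_{i>j}a_iT_j\partial_iQ\le\lambda_j.$$

By induction, the orders of $\langle a,\nabla_\vartheta Q\rangle$, counted with multiplicity, are $\lambda_1,\dots,\lambda_{m'},-\infty,\dots,-\infty$. By (5), $m'=m$ and $\rho_j=\lambda_j(\vartheta_0)-\gamma$ for $j\le m$. By (4), the function in (e) has order $-\infty$.

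It remains to make the assertions uniform. Apply Fact 1 to $Q$, $Q'$, $f_\vartheta(Q)-e^{-\beta y}$, $Q''/Q'$, $\Delta_j$, $\Delta_j'/\Delta_j$, $y^{-1}\log|\Delta_j|$, $R_{ji}$ and the functions in (d)–(f). Where the function in (e) is nonzero, apply it also to $y^{-1}$ times its logarithm. □

Fix such a $\vartheta_0$. We drop the index of $p_n$ and $k_n$, and define $y=y_n$ by $Q(\vartheta_0,y)=t_n$. Then $y\sim\log(1/p)$ and $y^{-1}\log k^{1/2}\to-\rho_*$.

Write $Y_i=Q(\vartheta_0,y+s_i)$, and let $\mu_n$ be the distribution of $s_i$ under $P_0$. Its density is proportional to $e^{-\beta s}Q'(\vartheta_0,y+s)$. The logarithmic derivative of this function is $-1+o(1)$, uniformly in $s\ge0$. Thus, uniformly,

$$\frac{d\mu_n}{ds}=\exp\{-s+o(1)(1+s)\},\qquad S_i=(1+o(1))s_i. \tag{6}$$

Choose constants $\max(0,-\gamma)<\kappa<\kappa_1<\kappa_2<1/2$, and put

$$\|G\|=\sup_{s\ge-1}e^{-\kappa s}(|G(s)|+|G'(s)|).$$

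We shrink $U_1$ so that $\tilde\gamma$ and the $\lambda_j$ vary on it by less than $\min(\kappa-\max(\rho_1,0),1)/4$. Below, the constants $C$ and $c$ do not depend on $n$, $\vartheta$ or the smaller ball $U$.

With $y=y_n$ fixed, the $V_j$ are vector fields on $U_1$, which we also regard as derivations. Put

$$w_j(\vartheta)=\beta k^{1/2}\,|\Delta_j(\vartheta,y)|/Q'(\vartheta_0,y),\qquad j\le m.$$

**Fact 3.** *Uniformly on $U_1$,*

(a) $|\nabla\log w_j|\le Cy$;

(b) $w_{j+1}=o(w_j/y)$;

(c) $|V_i\log w_j|\le C$ *for* $i>j$;

(d) $y^{-1}\log w_j(\vartheta)\to\lambda_j(\vartheta)-\gamma-\rho_*$.

*Proof.* Only (c) is not contained in Fact 2. Since $T_{j-1}$ is monic, $\langle a,\nabla_\vartheta Q^{(j-1)}\rangle$ equals $\Delta_j\ell_j(a)$ plus a linear combination of $\ell_1(a),\dots,\ell_{j-1}(a)$. Therefore

$$V_jQ^{(j-1)}=\Delta_j,\qquad V_iQ^{(j-1)}=0\quad(i>j). \tag{7}$$

For $i>j$ the bracket $[V_i,V_j]$ annihilates $Q,\dots,Q^{(j-2)}$. So it lies in the kernels of $\ell_1,\dots,\ell_{j-1}$, and

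$$V_i\Delta_j=[V_i,V_j]Q^{(j-1)}=\Delta_j\,\ell_j([V_i,V_j]).$$

The last factor is bounded by Fact 2(c). □

We now construct the local parameter. Start at $\vartheta_0$ and follow $V_1$ for time $c_1$, then $V_2$ for time $c_2$, and so on. We call the pieces of this path its *legs*. By Fact 2(c), the endpoint is

$$\vartheta_0+\sum_jc_jV_j(\vartheta_0)+O(|c|^2),$$

uniformly in $n$. By Brouwer's fixed point theorem, every $\vartheta$ in a sufficiently small fixed ball $U$ is such an endpoint, with $|c|\le C|\vartheta-\vartheta_0|$ and with the path inside $U_1$.

The times are unique. Indeed, for $j\le m$, (7) shows that $Q^{(j-1)}(\vartheta,y)$ depends only on $c_1,\dots,c_j$ and is strictly monotone in $c_j$. For $j>m$, $c_j$ is the $j$th coordinate of $\vartheta-\vartheta_0$.

Integrating along the $j$th leg, put

$$\zeta_j=\operatorname{sign}(\Delta_j)\int_0^{c_j}w_j\,dt,\qquad j\le m.$$

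Define $\xi_n(\vartheta)$ by

$$\sum_{j\le\bar r}\xi_{nj}h_j=\sum_{j\le\bar r}\zeta_jE_j.$$

Thus $\xi_n$ is the image of $(\zeta_j)_{j\le\bar r}$ under a fixed invertible upper triangular matrix. Finally, put

$$A_\vartheta(s)=\beta\,\frac{Q(\vartheta,y+s)-Q(\vartheta_0,y+s)}{Q'(\vartheta_0,y+s)}.$$

**Fact 4.** *There are functions $\psi_j(\vartheta)$ of $s$, for $j\le m$, such that, uniformly on $U_1$ and $U$, respectively,*

$$\|\psi_j(\vartheta)-E_j\|\le C\max_{i\le j}|\lambda_i(\vartheta)-\lambda_i(\vartheta_0)|+o(1), \tag{8}$$

$$\Big\|k^{1/2}A_\vartheta-\sum_{j\le m}\operatorname{sign}(\Delta_j)\int_0^{c_j}w_j\psi_j\,dt\Big\|\to0. \tag{9}$$

*Moreover $r\le m$, $w_j(\vartheta_0)/y\to\infty$ for $j\le r$, and $w_{r+1}(\vartheta_0)=O(y)$ if $r<m$.*

*Proof.* Freeze the vector $V_j(\vartheta,y)$ and let $G_j=\langle V_j(\vartheta,y),\nabla_\vartheta Q(\vartheta,\cdot)\rangle$. Put $z_i(s)=(T_{i-1}G_j)(y+s)/Q'(\vartheta_0,y+s)$. Then

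$$z_i'=\varrho_i(s)z_i+z_{i+1},\qquad \varrho_i(s)=\frac{\Delta_i'}{\Delta_i}(\vartheta,y+s)-\frac{Q''}{Q'}(\vartheta_0,y+s),\qquad i\le m.$$

Here $\varrho_i(s)=\rho_i+\lambda_i(\vartheta)-\lambda_i(\vartheta_0)+o(1)$, uniformly in $s\ge-1$.

Let $j\le m$. Only the first $j$ coordinates of $V_j$ can be nonzero, so $z_{j+1}=0$. By duality, $z_i(0)=0$ for $i<j$ and $z_j(0)=\Delta_j(\vartheta,y)/Q'(\vartheta_0,y)$. Put $\psi_j=z_1/z_j(0)$.

Solving the triangular system expresses each $z_i/z_j(0)$ as an iterated integral of exponentials of integrals of the $\varrho_i$. With $\varrho_i\equiv\rho_i$ we would obtain $\psi_j=E_j$. If $|\varrho_i-\rho_i|\le\varepsilon$ for $i\le j$, each integrand changes by a factor between $e^{-\varepsilon|s|}$ and $e^{\varepsilon|s|}$. Together with the equation for $z_1'$, this gives (8).

Let $j>m$. Now $z_1(0)=\dots=z_m(0)=0$. By Fact 2(e), $z_{m+1}$ and its derivative are $O(e^{-Ky})$ for every $K$, uniformly in $s\ge-1$. Hence $\|z_1\|=O(e^{-Ky})$ for every $K$, and $\|z_1\|=o(k^{-1/2})$ by (3). Integration along the path gives (9).

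By (5), as an element of $L^2(\mu_n)$,

$$k^{1/2}\Big\langle\sum_ja_jV_j(\vartheta_0),g\Big\rangle=\sum_{j\le m}\pm a_jw_j(\vartheta_0)\psi_j(\vartheta_0)+o(|a|).$$

By (6) and (8), the Gram matrix of the $\psi_j(\vartheta_0)$ converges to that of the $E_j$, which is nonsingular. The matrix of the $V_j$ and its inverse are bounded, and the $w_j$ eventually decrease in $j$. The min–max principle therefore gives

$$c\,w_j(\vartheta_0)-o(1)\le I_{nj}^{1/2}\le Cw_j(\vartheta_0)+o(1)\quad(j\le m),\qquad I_{nj}\to0\quad(j>m).$$

This proves the last assertions. □

By (8) and (9), there is a function $\varepsilon(\vartheta)$, tending to $0$ as $\vartheta\to\vartheta_0$, such that

$$\Big\|k^{1/2}A_\vartheta-\sum_{j\le m}\zeta_jE_j\Big\|\le(\varepsilon(\vartheta)+o(1))|\zeta|+o(1). \tag{10}$$

Facts 3(d) and 4 show that $\rho_j\ge\rho_*$ for $j\le r$, and that $\rho_{r+1}\le\rho_*$ if $r<m$. If the latter inequality is strict, we choose $U$ so small that $w_{r+1}\le e^{-cy}$ on all paths. This proves (iv).

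The next fact is the comparison of scales described in the introduction.

**Fact 5.** *Uniformly on $\{\vartheta\in U:|\xi_n(\vartheta)|\le M\}$, we have $c_j=o(1/y)$ for $j\le r$, and*

$$\Big\|k^{1/2}A_\vartheta-\sum_{j\le\bar r}\xi_{nj}(\vartheta)h_j\Big\|\to0.$$

*Proof.* By Fact 3(a), $|dw_j/dt|\le Cyw_j$ on the $j$th leg. Hence, for $j\le\bar r$,

$$w_j\text{ varies on the }j\text{th leg by at most }Cy|\zeta_j|=O(y). \tag{11}$$

Let $j\le r$, and suppose that the earlier legs have length $o(1/y)$. Then $w_j\sim w_j(\vartheta_0)$ at the start of the $j$th leg. Since $w_j(\vartheta_0)/y\to\infty$, (11) shows that this remains true on the whole leg. Thus $|c_j|\le(1+o(1))|\zeta_j|/w_j(\vartheta_0)=o(1/y)$. By (8), $\|\psi_j-E_j\|\to0$ on this leg. In view of (9), this settles the case $r=m$.

Let $r<m$. Then $w_{r+1}=O(y)$ at the start of leg $r+1$, and by (11) on the whole of it. By Fact 3(c) the same bound holds on all later legs. Fact 3(b) gives $w_j=o(1)$ there for $r+1<j\le m$. So the later legs contribute $o(1)$ to (9).

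It remains to replace $\psi_{r+1}$ by $E_{r+1}$ on leg $r+1$, which need not be short. The points of this leg with $w_{r+1}<1/y$ contribute an error $O(1/y)$. If $\rho_{r+1}<\rho_*$, there are eventually no other points.

Suppose then that $\rho_{r+1}=\rho_*$. At the other points $\log w_{r+1}=o(y)$, so Fact 3(d) yields

$$\lambda_{r+1}=\gamma+\rho_*+o(1)=\lambda_{r+1}(\vartheta_0)+o(1).$$

For $i\le r$, Fact 3(a) and (c) give $\log w_i=\log w_i(\vartheta_0)+O(1)$ on the leg. Hence $\lambda_i=\lambda_i(\vartheta_0)+o(1)$ as well. By (8), $\|\psi_{r+1}-E_{r+1}\|\to0$ uniformly at these points. Since $\zeta_{r+1}$ is bounded, the assertion follows. □

We pass from $A_\vartheta$ to the likelihood. Put

$$\nu_n=k^{-1/2}\Big(\sum_{i\le\tau(n)}\varepsilon_{s_i}-k\mu_n\Big),\qquad W_n=|\nu_n[0,\infty)|+\int_0^\infty e^{\kappa_2s}|\nu_n(s,\infty)|\,ds.$$

Since $E_0|\nu_n(s,\infty)|\le\mu_n(s,\infty)^{1/2}$, (6) gives $W_n=O_{P_0}(1)$. For locally absolutely continuous $G$, integration by parts yields

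$$\Big|\int G\,d\nu_n\Big|\le\|G\|_*W_n,\qquad\|G\|_*:=\sup_{s\ge0}e^{-\kappa_2s}(|G|+|G'|). \tag{12}$$

**Fact 6.** *Let $\vartheta\in U_1$, $H\in\operatorname{span}(E_1,\dots,E_m)$ and $\varepsilon\le1$. Suppose that $\|H\|\le\delta$ and $\|A_\vartheta-H\|\le\varepsilon\delta$. For small $\delta$ and large $n$,*

$$L_n(\vartheta)-k^{1/2}\!\int H\,d\nu_n+\frac k2\int_0^\infty H^2e^{-s}ds\le(C\varepsilon+o(1))(k^{1/2}\delta W_n+k\delta^2).$$

*Here $o(1)$ is nonrandom, uniform in $\vartheta$ and $H$, and refers to $n\to\infty$ and $\delta\to0$. The bound holds for the absolute value of the left side outside an event of probability $o(k\delta^2)$, which depends only on $n$ and $\delta$.*

*Proof.* Put $q_\vartheta(s)=(Q(\vartheta,y+s)-t_n)/Q'(\vartheta_0,y)$, $q=q_{\vartheta_0}$ and $B=A_\vartheta/\beta$. Then $q_\vartheta=q+q'B$ is increasing, and $q''/q'=\gamma+o(1)$.

Let $s_\delta=\kappa_1^{-1}\log(1/\delta)$ and consider $s\in[0,s_\delta]$. The number $\delta_s:=\delta e^{\kappa s}$ is at most $\delta^{1-\kappa/\kappa_1}=o(1)$, and $|B|+|B'|\le C\delta_s$ on $[s-1,s+1]$. Hence $q_\vartheta(\sigma)=q(s)$ has a unique solution $\sigma=\sigma(s)$ in this interval. From $q(s)-q(\sigma)=q'(\sigma)B(\sigma)$ we get

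$$s-\sigma=B(\sigma)+O(\delta_s^2).$$

Implicit differentiation gives

$$\sigma'=\frac{q'(s)/q'(\sigma)}{1+B'(\sigma)+B(\sigma)\,(q''/q')(\sigma)}=1-B'(\sigma)+o(\delta_s),$$

because the terms $\gamma(s-\sigma)$ and $\gamma B(\sigma)$ cancel to first order.

At the point $Q(\vartheta_0,y+s)$, the function $\log(f_\vartheta/f_0)$ has the value $u(s)=\beta(s-\sigma)$. Since $|H'|+|H''|\le C\delta_s$ on $[s-1,s+1]$, we obtain

$$|u-H|+|u'-H'|\le(C\varepsilon+o(1))\delta_s\qquad\text{on }[0,s_\delta].$$

Let $\bar u=u$ on $[0,s_\delta]$, and $\bar u(s)=u(s_\delta)+\beta(s-s_\delta)$ beyond. As $f_\vartheta$ is nonincreasing there, $\bar u$ majorizes $\log(f_\vartheta/f_0)$ for all $s\ge0$. For $s>s_\delta$ we have $\delta e^{\kappa_2s}=\delta^{1-\kappa_2/\kappa_1}e^{\kappa_2(s-s_\delta)}$. So $\bar u$, $H$ and their derivatives are $o(\delta e^{\kappa_2s})$ there. Therefore

$$\|\bar u-H\|_*\le(C\varepsilon+o(1))\delta. \tag{13}$$

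By (6), $\int_{s_\delta}^\infty(1+\bar u^2)\,d\mu_n=o(\delta^2)$. The mass of $P_\vartheta$ beyond $x_\delta=Q(\vartheta_0,y+s_\delta)$ is negligible as well. Indeed, let $\sigma=\sigma(s_\delta)$. Since $Q''/Q'\le\gamma+1/2$ on $U_1$, $\sigma-s_\delta\to0$ and $\sigma'(s_\delta)\to1$,

$$\bar F_\vartheta(x_\delta)\le2e^{-\beta(y+\sigma)}Q'(\vartheta,y+\sigma)\le C\bar F_0(x_\delta)=o(p\delta^2). \tag{14}$$

Expanding $e^u$ on $[0,s_\delta]$, we conclude that

$$P_\vartheta(D_n)/p-1=\int\bar u\,d\mu_n+\tfrac12\int\bar u^2d\mu_n+o(\delta^2)=O(\delta).$$

The second term of $L_n$ is consequently

$$-k(P_\vartheta(D_n)/p-1)+O\big(p(k^{1/2}\delta W_n+k\delta^2)\big).$$

Adding $\sum_i\bar u(s_i)$ gives

$$L_n(\vartheta)\le k^{1/2}\!\int\bar u\,d\nu_n-\frac k2\int\bar u^2d\mu_n+o(1)(k^{1/2}\delta W_n+k\delta^2).$$

Equality holds, with an error of the same size, if all $s_i\le s_\delta$. This fails with probability at most $k\mu_n(s_\delta,\infty)=o(k\delta^2)$. Now apply (6), (12) and (13). □

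We can now prove (i). Apply Facts 5 and 6 with $H=k^{-1/2}\sum_j\xi_{nj}h_j$, with $\varepsilon=o(1)$, and with $\delta$ a large multiple of $k^{-1/2}$. By (6) and dominated convergence, the variance of $\int h_j\,d\nu_n-Z_{nj}$ tends to $0$. The vector $Z_n$ is a centered iid sum whose covariance matrix is $I+O(p)$. Lindeberg's condition holds because the $h_j$ are square integrable and $k\to\infty$. This proves (i).

For (ii), take $H=k^{-1/2}\sum_{j\le m}\zeta_jE_j$ and $\delta=\|H\|$. Then $\delta$ and the $L^2$-norm of $H$ are both comparable with $k^{-1/2}|\zeta|$. By (10), (12) and Fact 6, we can choose $U$ and $\delta_0>0$ so small that, for large $n$,

$$L_n(\vartheta)\le C|\zeta|W_n-c|\zeta|^2\qquad\text{whenever }1\le|\zeta|\le\delta_0k^{1/2}.$$

Since $|\zeta|\ge c|\xi_n|$, the following fact completes the proof of (ii).

**Fact 7.** *If $U$ is small enough, there is $\eta>0$ such that, with probability tending to one, $L_n(\vartheta)\le-\eta k$ for all $\vartheta\in U$ with $|\zeta|\ge\delta_0k^{1/2}$.*

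*Proof.* There are events of probability tending to one on which the following convergences hold uniformly: $\tau(n)/k\to1$, the mean $\bar s$ of the $s_i$ tends to $1$, and their empirical distribution function tends to $1-e^{-s}$.

Suppose the assertion is false. Along a subsequence we then find samples from these events and parameters $\vartheta_n\to\vartheta_0$ with $|\zeta|\ge\delta_0k^{1/2}$ and $\liminf L_n(\vartheta_n)/k\ge0$.

Since $L_n(\vartheta_n)>-\infty$, all exceedances lie below $\omega(\vartheta_n)$. For every fixed $y_2\ge y_1$ we have $Q(\vartheta_n,y_2)<t_n$ eventually. We may therefore write $t_n=Q(\vartheta_n,\tilde y)$ with $\tilde y\to\infty$, and $Y_i=Q(\vartheta_n,\tilde y+\sigma_i)$. Put

$$\pi=P_{\vartheta_n}(D_n)/p,\qquad a=Q'(\vartheta_n,\tilde y)/Q'(\vartheta_0,y).$$

We may assume that both converge in $[0,\infty]$. By Fact 2(a), $P_{\vartheta_n}(D_n)\sim e^{-\beta\tilde y}Q'(\vartheta_n,\tilde y)$, and similarly for $p$. Thus $\beta(y-\tilde y)=\log(\pi/a)+o(1)$. With $\bar\sigma$ the mean of the $\sigma_i$, it follows that

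$$\frac{L_n(\vartheta_n)}k\le\frac{\tau(n)}k(\log\pi+K_n+o(1))-(1+o(1))(\pi-1),\qquad K_n=\beta(\bar s-\bar\sigma)-\log a.$$

The terms containing $\pi$ have upper limit at most $0$, and it is negative unless $\pi\to1$. We show the same for $K_n$ and $a$.

Put $\Gamma_b(s)=\int_0^se^{bz}dz$. Then $q\to\Gamma_\gamma$ locally uniformly. For each $b>\gamma$, Fact 2(a) gives, eventually,

$$\sigma_i\ge\Gamma_b^{-1}(q(s_i)/a),$$

where the inverse is $\infty$ beyond the range of $\Gamma_b$. There are three cases.

- If $a\to\infty$, then $K_n\to-\infty$ because $\bar\sigma\ge0$.
- If $a\to0$, take $b=\max(\gamma,0)+1/4<\beta$. Then $\bar\sigma\ge(1-o(1))b^{-1}\log(1/a)$, so again $K_n\to-\infty$.
- If $a\to a_0\in(0,\infty)$, Fatou's lemma followed by $b\downarrow\gamma$ gives
$$\limsup K_n\le\int_0^\infty\big\{\beta s-\beta\Gamma_\gamma^{-1}(\Gamma_\gamma(s)/a_0)-\log a_0\big\}e^{-s}ds.$$
The right side is minus the Kullback–Leibler divergence between the generalized Pareto laws with index $\gamma$ and scales $1$ and $a_0$. It is negative unless $a_0=1$.

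Hence $\pi\to1$, $a\to1$ and $\tilde y-y\to0$. Thus $q_{\vartheta_n}\to\Gamma_\gamma$ and $A_{\vartheta_n}\to0$, uniformly on $[0,1]$. The $E_j$ are linearly independent on $[0,1]$, so (10) gives $|\zeta|=o(k^{1/2})$. This is a contradiction. □

It remains to prove (iii). For $j\le r$, running the $j$th leg for time $\pm1/y$ produces $|\zeta_j|\ge c\,w_j(\vartheta_0)/y\to\infty$, with either sign. So $\zeta_1,\dots,\zeta_r$ can successively be given any prescribed values, with $c_j=o(1/y)$ as in Fact 5. This settles the case $r=m$.

If $r<m$, let $G_n(t)$ be the integral of $w_{r+1}$ from time $0$ to time $t$ along the flow of $V_{r+1}$ started at $\vartheta_0$. Here $t$ ranges over a fixed small interval around $0$. When $\zeta_1,\dots,\zeta_r$ are bounded, leg $r+1$ stays within $o(1/y)$ of this flow line, by Fact 2(c) and Gronwall's lemma. Fact 3(a) then gives

$$\zeta_{r+1}=\operatorname{sign}(\Delta_{r+1})(1+o(1))\,G_n(c_{r+1}).$$

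The $G_n$ are increasing and vanish at $0$. By Fact 2(f) they are all convex or all concave, and by symmetry we may assume the former. Pass to a subsequence along which $G_n(t)\to G(t)\in[-\infty,\infty]$ for rational $t$. The finite cluster points of the sequences $G_n(c_{r+1})$ with $c_{r+1}\to0$ lie in

$$J'=[G(0-),G(0+)]\cap\mathbb R.$$

By the intermediate value theorem and a diagonal argument, every point of $J'$ is the limit of such a sequence.

If $G(t_0)<\infty$ for some $t_0>0$, convexity gives $|G_n(t)|\le|t|G_n(t_0)/t_0$ for $|t|\le t_0$. Then $J'=\{0\}$. Otherwise $G(0+)=\infty$, and $J'$ is a half-line or $\mathbb R$. The triangular passage from $\zeta$ to $\xi_n$ preserves this description. This proves (iii) and completes the proof of Theorem 1.1. □

**Proof of Corollary 1.2.** If $\xi_n(\vartheta_n)$ is bounded, contiguity follows from (i) and LeCam's first lemma. Otherwise (ii) shows that $L_n(\vartheta_n)\to-\infty$ in probability along a subsequence. This proves (a).

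Suppose that $\xi_n(\vartheta_n)\to\xi$ and $a_n\to a$. Then $\langle\xi_n,Z_n\rangle-a_n(\tau(n)-k)/k^{1/2}$ is asymptotically normal with variance $\int(\sum_j\xi_jh_j-a)^2e^{-s}ds$. So $\tau(n)$ is central for all contiguous $\vartheta_n\to\vartheta_0$ iff $h_1,\dots,h_{\dim\Xi}$ are constant. This proves (b).

For (c), the score is proportional to $\psi_1(\vartheta_0)$. By (6) and (8), its squared coefficient of variation on $D_n$ tends to $(1-\rho_1)^2/(1-2\rho_1)-1$. Under the last assumptions $\rho_1\ge0$ by definition, and $\rho_1\le0$ by the theorem. □

## 2. Examples.

**EXAMPLE 2.1 (Normal family).** Let $P_\vartheta=N(\mu,\sigma^2)$. Then $\gamma=0$ and both exponents vanish. By equivariance, the conclusions hold at every parameter value. We have

$$Q=\mu+\sigma\{2y-\log(2\pi\sigma^2)\}^{1/2}.$$

Take $\sigma$ as the first coordinate. Locally uniformly in $\vartheta$,

$$\Delta_1\sim(2y)^{1/2},\qquad\Delta_2\sim-\frac1{2y},\qquad w_1\asymp k^{1/2}y,\qquad w_2\asymp(k/y)^{1/2}.$$

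If $k_n=O(\log n)$, the proof of (iii) gives $\Xi=\mathbb R\times\{0\}$. If $k_n/\log n\to\infty$, it gives $\Xi=\mathbb R^2$, with

$$Z_n=k_n^{-1/2}\Big(\tau(n)-k_n,\ \sum_{i\le\tau(n)}(S_i-1)\Big).$$

Thus *$\tau(n)$ is central for all contiguous $\vartheta_n\to\vartheta_0$ iff $k_n=O(\log n)$.* Example 2.2 of Falk (1998) needs no such restriction, because its alternatives reach only the first coordinate of $\Xi$.

**EXAMPLE 2.2 (Universality classes).** The exponents can be read off the scores. The following statements concern generic parameter values.

(a) In the Pareto family with shape $b$, scale and location $\mu$, the scores span $\log(x-\mu)$, $1$ and $1/(x-\mu)$. The exponents are $(0,0,-1/b)$. The limit experiment has dimension $2$ if $0<\alpha<2/(b+2)$, and dimension $3$ if $\alpha>2/(b+2)$. Falk's constant $c_3=1/(b(b+2))$ is the value of $\rho^2/(1-2\rho)$ at $\rho=-1/b$.

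(b) Student's family with unknown degrees of freedom $b$, scale and location has the same exponents. For these $\alpha$ it therefore has the same limit experiments.

(c) The three-parameter generalized Pareto family with $-1/2<\gamma<0$ has a moving endpoint and exponents $(-\gamma,0,0)$.

(d) The four-parameter family with density proportional to $(x-\mu)^{a-1}\exp\{-((x-\mu)/\sigma)^b\}$ has exponents $(0,0,0,0)$. For $\alpha>0$ its limiting scores are all polynomials of degree at most $3$. Its exceedances thus carry one more direction of information than a three-parameter generalized Pareto model can represent.

**EXAMPLE 2.3 (A half-line).** Let $f_\vartheta(x)=x^{-2}+x^{-2-\vartheta}$ for $x\ge3$, where $\vartheta>0$. Here and below, the remaining mass is uniform on $[0,1]$. Then $\rho_1=-\vartheta_0$. Take $\vartheta_0$ generic, and choose $t_n$ with $k_n^{1/2}t_n^{-\vartheta_0}=1$. For $\vartheta_n\to\vartheta_0$ we have $w_1(\vartheta_n)\sim t_n^{\vartheta_0-\vartheta_n}\log t_n$, and hence

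$$\zeta_1=(1+o(1))(t_n^{\vartheta_0-\vartheta_n}-1).$$

The limiting scores are $ae^{-\vartheta_0s}$ with $a\ge-1$. So $\Xi$ is a half-line, although $I_{n1}\asymp\log^2p_n\to\infty$. The factor $\log^2p_n$ in the definition of $r$ therefore cannot be replaced by one of smaller order.

**EXAMPLE 2.4 (Counterexamples).** The exceptional set cannot be omitted. Let $f_\vartheta(x)=x^{-2}(1+\vartheta_1x^{-\vartheta_2})$ for large $x$, let $\vartheta_0=(0,1)$, and take $\alpha>2/3$. For every $b$ near $1$, the alternatives $(k_n^{-1/2}t_n^b,b)$ eventually lie in $U$ and are contiguous, with limiting score $e^{-bs}$. These functions span an infinite-dimensional space. So (i) and (ii) cannot both hold with a finite-dimensional $Z_n$.

Nor can (T) be omitted. The tail $e^{-x}(1+\vartheta x^{-1}\sin x)$ satisfies (V), but its normalized scores cluster at multiples of the functions $\sin(s+\varphi)$.

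## 3. Efficient estimators of tail probabilities.

We say that thresholds satisfying (1)–(3) have *rank* $v$ in either of two cases:

- no exponent equals $\rho_*$, or $r=m$; then $v=r$;
- $J=\mathbb R$ along every subsequence as in Theorem 1.1(iii); then $v=r+1$.

The first case covers all but at most $d$ values of $\alpha$.

Let $\hat\vartheta_n\in U$ be a local ML-estimator, that is, $L_n(\hat\vartheta_n)\ge\sup_UL_n-o_{P_0}(1)$. If $v<d$ it need not be consistent. It nevertheless yields efficient estimators of tail probabilities.

Let $x_n\ge t_n$ satisfy $\bar F_0(x_n)/p_n\to e^{-z}$, where $0\le z<\infty$. An estimator $\hat F_n$ based on $N_n$ is called *regular* if $k_n^{1/2}(\hat F_n-\bar F_{\vartheta_n}(x_n))/\bar F_0(x_n)$ has the same limit law under all $\vartheta_n\to\vartheta_0$ for which $\xi_n(\vartheta_n)$ converges.

**THEOREM 3.1.** *Assume (T) and (V), let $\vartheta_0\in\Theta_0$, and let the thresholds have rank $v$. Under $P_0$,*

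$$2L_n(\hat\vartheta_n)\to_{\mathscr D}\chi^2_v,\qquad k_n^{1/2}\Big(\frac{\bar F_{\hat\vartheta_n}(x_n)}{\bar F_0(x_n)}-1\Big)\to_{\mathscr D}N(0,\mathcal V(z)),$$

*where*

$$\mathcal V(z)=\sum_{j\le v}\Big(\int_0^\infty h_j(z+s)e^{-s}ds\Big)^2.$$

*The estimator $\bar F_{\hat\vartheta_n}(x_n)$ is regular. The limit law of every regular estimator is the convolution of $N(0,\mathcal V(z))$ with a probability measure.*

*Proof.* Since $L_n(\hat\vartheta_n)\ge-o_{P_0}(1)$, Theorem 1.1(ii) shows that $\xi_n(\hat\vartheta_n)=O_{P_0}(1)$. By (iii) and (iv), the sets $\xi_n(U)$ converge to $\mathbb R^v$, embedded as the first $v$ coordinates. The uniform expansion (i) therefore gives

$$2L_n(\hat\vartheta_n)=\sum_{j\le v}Z_{nj}^2+o_{P_0}(1),\qquad\xi_{nj}(\hat\vartheta_n)=Z_{nj}+o_{P_0}(1)\quad(j\le v).$$

Write $x_n=Q(\vartheta_0,y+z_n)$. Then $z_n\to z$ by (6). By Fact 5, (13) and (14), uniformly for $|\xi_n(\vartheta)|\le M$,

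$$k^{1/2}\Big(\frac{\bar F_\vartheta(x_n)}{\bar F_0(x_n)}-1\Big)=\frac{k^{1/2}\int_{z_n}^\infty\bar u\,d\mu_n}{\mu_n[z_n,\infty)}+o(1)=\sum_{j\le v}\xi_{nj}(\vartheta)\int_0^\infty h_j(z+s)e^{-s}ds+o(1).$$

This proves asymptotic normality. It also shows that the estimand is asymptotically linear in the parameter of a LAN family indexed by $\mathbb R^v$. Regularity follows from LeCam's third lemma, and the last assertion from the convolution theorem [van der Vaart (1998), Chapters 6, 8 and 9]. □

The bound $\mathcal V$ depends on the family only through $\rho_1,\dots,\rho_v$. Its value at $0$ is the squared norm of the projection of the constant $1$ onto the limiting scores. Müntz's distance formula [Borwein and Erdélyi (1995), Section 4.2], extended by continuity to repeated exponents, gives

$$\mathcal V(0)=1-\prod_{j\le v}\Big(\frac{\rho_j}{1-\rho_j}\Big)^2.$$

The relative frequency $\tau(n)/n$ has limiting variance $1$ in this normalization. Under the assumptions of Theorem 3.1, *it is therefore an efficient estimator of $P_\vartheta(D_n)$ iff one of $\rho_1,\dots,\rho_v$ is zero.* This is the form in which the optimality of the count survives with several parameters.

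Beyond the threshold the values of the exceedances matter. If all exponents vanish, $\mathcal V(z)$ is the sum of the first $v$ terms of

$$1+z^2+\Big(\frac{z^2}2-z\Big)^2+\Big(\frac{z^3}6-z^2+z\Big)^2+\cdots.$$

For $v=3$ this is the familiar variance in the generalized Pareto model with $\gamma=0$. Each further visible parameter raises the degree of $\mathcal V$ in the extrapolation distance $z$ by two.

## REFERENCES

AULBACH, S. and FALK, M. (2012). Local asymptotic normality in δ-neighborhoods of standard generalized Pareto processes. *J. Statist. Plann. Inference* **142** 1339–1347.

BALKEMA, A. A. and DE HAAN, L. (1974). Residual life time at great age. *Ann. Probab.* **2** 792–804.

BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities.* Springer, New York.

BROUSTE, A. and FUKASAWA, M. (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist.* **46** 2045–2061.

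DE HAAN, L. and STADTMÜLLER, U. (1996). Generalized regular variation of second order. *J. Austral. Math. Soc. Ser. A* **61** 381–395.

DOMBRY, C., PADOAN, S. A. and RIZZELLI, S. (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method. arXiv:2310.06720.

DREES, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29** 266–294.

DREES, H., FERREIRA, A. and DE HAAN, L. (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* **14** 1179–1201.

DRTON, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37** 979–1012.

FALK, M. (1995a). On testing the extreme value index via the POT-method. *Ann. Statist.* **23** 2013–2035.

FALK, M. (1995b). LAN of extreme order statistics. *Ann. Inst. Statist. Math.* **47** 693–717.

FALK, M. (1998). Local asymptotic normality of truncated empirical processes. *Ann. Statist.* **26** 692–718.

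FALK, M. and LIESE, F. (1998). LAN of thinned empirical processes with an application to fuzzy set density estimation. *Extremes* **1** 323–349.

FALK, M. and MAROHN, F. (2000). On the loss of information due to nonrandom truncation. *J. Multivariate Anal.* **72** 1–21.

HALL, P. and WELSH, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

HÖPFNER, R. and JACOD, J. (1994). Some remarks on the joint estimation of the index and the scale parameter for stable processes. In *Asymptotic Statistics* (P. Mandl and M. Hušková, eds.) 273–284. Physica, Heidelberg.

MAROHN, F. (1995). Contributions to a local approach in extreme value statistics. Habilitation thesis, Katholische Univ. Eichstätt.

MAROHN, F. (1999). Local asymptotic normality of truncation models. *Statist. Decisions* **17** 237–253.

OMEY, E. and SEGERS, J. (2010). Generalised regular variation of arbitrary order. *Banach Center Publ.* **90**. arXiv:0901.1468.

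PICKANDS, J. III (1975). Statistical inference using extreme order statistics. *Ann. Statist.* **3** 119–131.

PÓLYA, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* **24** 312–324.

ROSENLICHT, M. (1983). Hardy fields. *J. Math. Anal. Appl.* **93** 297–311.

SMITH, R. L. (1987). Estimating tails of probability distributions. *Ann. Statist.* **15** 1174–1207.

TRANSTRUM, M. K., MACHTA, B. B. and SETHNA, J. P. (2010). Why are nonlinear fits to data so challenging? *Phys. Rev. Lett.* **104** 060201.

VAN DEN DRIES, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

VAN DEN DRIES, L. and MILLER, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* **85** 19–56.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
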